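# A STRONGLY CONVERGENT INEXACT PROJECTION METHOD WITH NEARLY OPTIMAL COST FOR MONOTONE VARIATIONAL INEQUALITIES ON BOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thanh and Anh studied a viscosity method with inexact projections for variational inequalities whose cost mapping is pseudomonotone, Lipschitz continuous and sequentially weakly continuous. Their convergence theorem gives no bound on the cost. We present a restarted method that converges strongly to the same solution under the same assumptions on the problem. If the constraint set is bounded and the mapping is monotone, it reaches residual $\varepsilon$ with $O(\varepsilon^{-1})$ evaluations of the mapping and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ linear minimizations. On bounded sets, these orders hold asymptotically when the mapping is monotone only near the limit. We also prove that, in high dimension, every deterministic method that accesses the set through linear minimizations needs $\Omega(\varepsilon^{-2}\log(1/\varepsilon)/\log\log(1/\varepsilon))$ of them in the worst case.

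**Keywords.** Inexact projection; Linear minimization; Lower complexity bound; Pseudomonotone operator; Variational inequalities.

**2020 Mathematics Subject Classification.** 65K15, 47J20, 90C25, 90C60.

## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, let $P_D$ be the metric projection onto $D$, and let $F:\mathbb H\to\mathbb H$. We consider the variational inequality
$$\text{find } x^*\in D \text{ such that } \langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in D,$$
and write $S(D,F)$ for its solution set; see [14] for background. For $\lambda>0$, the solutions are the zeros of the *residual*
$$R_\lambda(x)=\|x-P_D(x-\lambda Fx)\|.$$

When $P_D$ is expensive, it can be approximated by conditional gradient steps, each of which minimizes a linear function over $D$. Díaz Millán, Ferreira and Ugon [9] used such inexact projections in the extragradient method. Thanh and Anh [24] combined them with inertia, Tseng's step [25] and Moudafi's viscosity technique [21]. Their main result [24, Theorem 3.1] gives strong convergence for pseudomonotone, Lipschitz and sequentially weakly continuous mappings, provided the step sizes stay away from zero (see Remark 3.1). Their experiments use $R_\lambda\le\varepsilon$ as a stopping test. The theorem bounds neither the number of iterations needed to pass it nor the number of linear minimizations.

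For monotone Lipschitz mappings and exact projections, anchored methods reach residual $\varepsilon$ in $O(\varepsilon^{-1})$ iterations [2, 26], and this order is optimal; see [7, 23]. The following known results can be used to count linear minimizations on a bounded set.

- The pointwise bound of Monteiro and Svaiter [20] asks for $\varepsilon^{-2}$ projections with error $\varepsilon^2$. The standard estimate for each is $\varepsilon^{-2}$ linear minimizations.
- The inexact Halpern iteration of [19] keeps the rate $1/k$ under errors $k^{-a}$, $a>3/2$. The standard estimate for iteration $k$ is then $k^{2a}$ linear minimizations.
- For structured problems, $O(\varepsilon^{-2})$ linear minimizations make the dual gap at most $\varepsilon$ [13, 16]. In general this gap controls only the square of the residual.

None of these routes gives a total below $\varepsilon^{-4}$, and we know of no better published bound for the residual on general bounded sets. Recent related work treats Frank–Wolfe iterations on polytopes [11] and strong convergence with a different oracle [8].

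This raises the question: *how many linear minimizations does the residual test require, and can a strongly convergent viscosity method achieve that number?*

For monotone Lipschitz problems on bounded sets, we answer it up to a factor $\log(1/\varepsilon)\log\log(1/\varepsilon)$.

- Under the assumptions of [24] on the problem, Algorithm 3.1 converges strongly to the same solution (Theorem 3.1).
- If $D$ is bounded and $F$ is monotone, the same algorithm needs $O(\varepsilon^{-1})$ evaluations of $F$ and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ linear minimizations. If $F$ is monotone only near the limit, these bounds hold for small $\varepsilon$ (Theorem 3.2).
- In high dimension, every deterministic method needs $\Omega(\varepsilon^{-2}\log(1/\varepsilon)/\log\log(1/\varepsilon))$ linear minimizations, even for a known affine monotone $F$ (Theorem 4.1). Hence the order $\varepsilon^{-2}$, which suffices for gradients of smooth convex functions [12], is not attainable.

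Several ideas are borrowed. Counting the two kinds of operations separately follows Lan and Zhou [18]. Doubling a regularization weight while moving its center is due to Allen-Zhu [1]; see also [3, 6, 17]. Unlike these schemes, ours discards the old centers, and its errors add in squares (Lemma 2.5). Placing the anchor inside the operator is discussed in [4]. The lower bound adapts the coordinatewise bisection of Nemirovski and Yudin [22]. Logarithmic lower bounds for other oracles appear in [10, 15].

The paper is organized as follows.

- Section 2 describes the inexact projection and collects auxiliary lemmas.
- Section 3 presents the algorithm, its convergence and its cost.
- Section 4 proves the lower bound.

## 2. Preliminaries

The mapping $F$ is *monotone* on $C\subset\mathbb H$ if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$. It is *pseudomonotone* on $C$ if
$$\langle Fy,x-y\rangle\ge0\ \Rightarrow\ \langle Fx,x-y\rangle\ge0,\quad\forall x,y\in C.$$

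For $u,w\in\mathbb H$, $\tau\ge0$ and $\eta>0$, we define the set of *inexact projections*
$$P_D^{\tau,\eta,w}(u)=\{y\in D:\ \langle u-y,v-y\rangle\le\tau\|y-w\|^2+\eta,\ \ \forall v\in D\}.\tag{2.1}$$
It contains $P_D(u)$, and it contains the set used in [9, 24], which corresponds to $\eta=0$. For bounded $D$, the procedure of [24], with its stopping test relaxed by $\eta$, finds a point of this set.

**Procedure 2.1.**

*St. 1:* Choose $y_0\in D$ and set $j=0$.

*St. 2:* Find $v_j\in\operatorname{argmin}_{v\in D}\langle y_j-u,v\rangle$ and put $G_j=\langle y_j-u,y_j-v_j\rangle$. If $G_j\le\tau\|y_j-w\|^2+\eta$, return $y_j$.

*St. 3:* Set $y_{j+1}=y_j+\min\{1,G_j/\|v_j-y_j\|^2\}(v_j-y_j)$, increase $j$, and go to *St. 2*.

**Remark 2.1.** The term $\eta$ is what allows a bound on the work. If $w=P_D(u)$, then $\langle u-y,w-y\rangle\ge\|y-w\|^2$ for all $y\in D$. With $\eta=0$ and $\tau<1$, only the exact projection would pass the test.

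**Lemma 2.1.** [5, Lemma 2.1] *Let $F$ be continuous and pseudomonotone on $D$. A point $x^*\in D$ belongs to $S(D,F)$ if and only if $\langle Fx,x-x^*\rangle\ge0$ for all $x\in D$. In particular, $S(D,F)$ is closed and convex.*

The next estimate is standard [12, 18].

**Lemma 2.2.** *If $\operatorname{diam}D\le d$ and $0<\eta\le d^2$, then Procedure 2.1 returns a point of $P_D^{\tau,\eta,w}(u)$ after at most $5d^2/\eta$ linear minimizations.*

*Proof.* The returned point satisfies (2.1) because $G_j=\max_{v\in D}\langle u-y_j,v-y_j\rangle$. Put
$$\Delta_j=\tfrac12\|y_j-u\|^2-\tfrac12\|P_D(u)-u\|^2.$$
By convexity, $\Delta_j\le G_j$. Since *St. 3* is an exact line search,
$$\Delta_{j+1}\le\Delta_j-tG_j+\tfrac12t^2d^2,\quad\forall t\in[0,1].$$
Taking $t=2/(j+2)$ gives $\Delta_j\le2d^2/(j+2)$ for $j\ge1$ by induction. Thus $\Delta_{j_0}\le\eta$ for $j_0=\lfloor2d^2/\eta\rfloor$, if this index is reached.

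A step that does not stop has $G_j>\eta$. Taking $t=\eta/d^2$ shows that it decreases $\Delta_j$ by more than $\eta^2/(2d^2)$. So at most $2d^2/\eta$ such steps occur from $j_0$ on, and the total is at most $4d^2/\eta+1\le5d^2/\eta$. □

**Lemma 2.3.** *Let $y\in D$, $g\in\mathbb H$ and $e\ge0$ satisfy $\langle g-\lambda Fy,v-y\rangle\le e$ for all $v\in D$. Then $R_\lambda(y)\le\|g\|+\sqrt e$.*

*Proof.* For $v=P_D(y-\lambda Fy)$ we have
$$\|y-v\|^2\le\lambda\langle Fy,y-v\rangle\le\|g\|\|y-v\|+e.$$
Solving this quadratic inequality gives the claim. □

**Lemma 2.4.** *Let $F$ be continuous on $D$. Suppose that, on $D$, it is either monotone, or pseudomonotone and sequentially weakly continuous. If $y_j\in D$, $y_j\rightharpoonup z$, and $\liminf_j\langle Fy_j,v-y_j\rangle\ge0$ for all $v\in D$, then $z\in S(D,F)$.*

*Proof.* The set $D$ is weakly closed, so $z\in D$. If $F$ is monotone, then $\langle Fv,v-y_j\rangle\ge\langle Fy_j,v-y_j\rangle$. Hence $\langle Fv,v-z\rangle\ge0$ for all $v\in D$, and Lemma 2.1 applies.

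In the other case, $Fy_j\rightharpoonup Fz$. Passing to a subsequence, let $\mu=\lim_j\langle Fy_j,y_j-z\rangle$. The hypothesis becomes $\langle Fz,v-z\rangle\ge\mu$ for all $v\in D$. Suppose that $\langle Fz,v-z\rangle<0$ for some $v\in D$, and put $v_t=z+t(v-z)$ for $t\in(0,1)$. Then
$$\lim_j\langle Fy_j,v_t-y_j\rangle=t\langle Fz,v-z\rangle-\mu>0.$$
Pseudomonotonicity gives $\langle Fv_t,v_t-y_j\rangle\ge0$ for large $j$, and so $\langle Fv_t,v-z\rangle\ge0$. Letting $t\to0$ yields a contradiction. □

Let $F$ be monotone and Lipschitz on a nonempty closed convex set $C$, and fix $\lambda>0$. For $c\in\mathbb H$ and $\beta>0$, the mapping $\lambda F+\beta(\cdot-c)$ is strongly monotone and Lipschitz on $C$. Hence there is a unique $q=J_\beta(c)\in C$ such that
$$\langle\beta(c-q)-\lambda Fq,v-q\rangle\le0,\quad\forall v\in C.\tag{2.2}$$

**Lemma 2.5.** *Let $q=J_\beta(c)$, $q'=J_{\beta'}(c')$, $h=\beta(c-q)$ and $h'=\beta'(c'-q')$. Then*
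$$\|h'\|^2\le\|h\|^2+\beta'^2\|c'-q\|^2.$$
*In particular, $\|h'\|\le\beta'\|c'-p\|$ for every $p\in S(C,F)$.*

*Proof.* Adding the two instances of (2.2) and using monotonicity gives $\langle h'-h,q'-q\rangle\ge0$. Since $q'-q=c'-q-h'/\beta'$, this reads $\langle h'-h,h'\rangle\le\beta'\langle h'-h,c'-q\rangle$. Therefore
$$\|h'\|^2-\|h\|^2=2\langle h'-h,h'\rangle-\|h'-h\|^2\le2\beta'\langle h'-h,c'-q\rangle-\|h'-h\|^2\le\beta'^2\|c'-q\|^2.$$
For the last claim take $c=p$, so that $q=p$ and $h=0$. □

## 3. The Algorithm and Its Convergence

Let $f:\mathbb H\to\mathbb H$ be a contraction with constant $\delta\in[0,1)$. We assume:

- $(C_1)$ $D$ is nonempty, closed and convex;
- $(C_2)$ $F$ is $L$-Lipschitz on $\mathbb H$ with $L>0$ and, on $D$, it is either monotone, or pseudomonotone and sequentially weakly continuous;
- $(C_3)$ $S(D,F)\ne\emptyset$.

The parameters satisfy
$$\lambda>0,\quad\tau\ge0,\quad b:=1-2\tau-\lambda^2L^2>0,\quad B:=\lceil4/b\rceil,\quad d>0.\tag{3.1}$$
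For example, $\lambda=1/(2L)$ and $\tau=1/8$ give $b=1/2$. By Lemma 2.1 and the contraction principle, $P_{S(D,F)}\circ f$ has a unique fixed point $p$. It is the unique point of $S(D,F)$ such that
$$\langle f(p)-p,z-p\rangle\le0,\quad\forall z\in S(D,F).\tag{3.2}$$

---

**Algorithm 3.1** (Restarted viscosity inexact projection algorithm)

**Initialization:** Choose $x^{-1},x^0\in\mathbb H$ and set $k=0$.

**Iterative Steps:** One iteration with data $(c^k,\beta_k,\eta_k)$ is as follows.

**Step 1.** Put $w^k=x^k+\alpha_k(x^k-x^{k-1})$, where $\alpha_k$ is any number for which $\|w^k-x^k\|^2\le b\eta_k$.

**Step 2.** Put $u^k=\beta_kc^k+(1-\beta_k)x^k$ and find $y^k\in P_D^{\tau,\eta_k,w^k}(u^k-\lambda Fw^k)$.

**Step 3.** Put $x^{k+1}=y^k-\lambda(Fy^k-Fw^k)$ and increase $k$ by 1.

**Schedule:** The iterations are grouped in rounds $n=1,2,\dots$. Round $n$ consists of stages $s=0,1,\dots,n$. In stage $s$ we take $\beta_k=\beta_{n,s}:=2^{s-n}/B$.

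- Stage $0$ has $2/\beta_{n,0}$ iterations, with $c^k=f(x^k)$ and $\eta_k=\beta_{n,0}d^2/n$.
- Stage $s\ge1$ has $s$ blocks of $2/\beta_{n,s}$ iterations each. Throughout the stage, $c^k$ is the iterate $x$ at which the stage began. In block $i=1,\dots,s$ we take $\eta_k=2^{-s-i}\beta_{n,s}d^2/n$.

The output $\bar y^n$ of round $n$ is its last point $y^k$.

---

Stage $0$ selects the solution $p$, and the later stages reduce the residual. As in [24], an iteration uses one inexact projection and two evaluations of $F$. We write
$$g^k=u^k-x^{k+1},\qquad e_k=\tau\|y^k-w^k\|^2+\eta_k.$$
Steps 2 and 3 give
$$\langle g^k-\lambda Fy^k,v-y^k\rangle\le e_k,\quad\forall v\in D.\tag{3.3}$$

**Remark 3.1.** (i) By Lemma 2.3, $\|g^k\|+\sqrt{e_k}$ is a computable upper bound for $R_\lambda(y^k)$.

(ii) We use a constant step size. Condition (3.1) of [24] lets the steps $\lambda_k$ tend to zero arbitrarily fast, but some restriction is necessary there. Take $D=\mathbb H=\mathbb R$, $Fx=x-1$, $f=0$, $\alpha_k=0$ and $x^0=0$. Algorithm 3.1 of [24] then gives $0\le x^{k+1}\le(1-\beta_k)x^k+\lambda_k$. If $\lambda_k=o(\beta_k)$, then $x^k\to0$, whereas the solution is $1$.

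**Lemma 3.1.** *For all $k$ and all $v\in D$,*
$$\begin{aligned}\|x^{k+1}-v\|^2\le{}&(1-\beta_k)\|x^k-v\|^2+\beta_k\big(\|c^k-v\|^2-\|c^k-y^k\|^2\big)\\&-\tfrac b4\|x^k-y^k\|^2+4\eta_k+2\lambda\langle Fy^k,v-y^k\rangle.\end{aligned}\tag{3.4}$$

*Proof.* We omit the index $k$ and write $x^+$ for $x^{k+1}$. Since $g=u-x^+$, expanding the squares gives
$$\|x^+-v\|^2=\|u-v\|^2-\|u-y\|^2+\|x^+-y\|^2+2\langle g,v-y\rangle.$$
The function $z\mapsto\|z-v\|^2-\|z-y\|^2$ is affine, so
$$\|u-v\|^2-\|u-y\|^2=\beta\big(\|c-v\|^2-\|c-y\|^2\big)+(1-\beta)\big(\|x-v\|^2-\|x-y\|^2\big).$$
By (3.3) and $\|x^+-y\|\le\lambda L\|y-w\|$,
$$\|x^+-y\|^2+2\langle g,v-y\rangle\le(1-b)\|y-w\|^2+2\eta+2\lambda\langle Fy,v-y\rangle.$$
Young's inequality and Step 1 give
$$(1-b)\|y-w\|^2\le\big(1-\tfrac b2\big)\|x-y\|^2+\tfrac2b\|x-w\|^2\le\big(1-\tfrac b2\big)\|x-y\|^2+2\eta.$$
Combining these relations and using $\beta\le1/B\le b/4$ proves (3.4). □

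Put $a_k=\|x^k-p\|^2$, and let $A_n$ be the value of $a_k$ at the beginning of round $n$. For $v=p$, the last term of (3.4) is nonpositive by Lemma 2.1.

**Lemma 3.2.** *Let $M\ge0$, and suppose that every iteration in stage $0$ of round $n$ satisfies*
$$a_{k+1}\le(1-(1-\delta)\beta_k)a_k+\beta_kM.\tag{3.5}$$
*Put $M'=M/(1-\delta)+2d^2/n$. Then $a_k\le A_n+M'$ throughout round $n$, and*
$$A_{n+1}\le\exp(-2(1-\delta))A_n+M'.$$

*Proof.* Iterating (3.5) gives $a_k\le A_n+M/(1-\delta)$ during stage $0$. This stage has $2/\beta_{n,0}$ iterations, so at its end
$$a_k\le\exp(-2(1-\delta))A_n+M/(1-\delta).$$
In a stage $s\ge1$ with starting point $c$, we have $4\eta_k\le2^{1-s}\beta_kd^2/n$. Thus (3.4) gives
$$a_{k+1}\le(1-\beta_k)a_k+\beta_k\big(\|c-p\|^2+2^{1-s}d^2/n\big).$$
By induction, $a_k\le\|c-p\|^2+2^{1-s}d^2/n$ during that stage, including its end. Summing the increases over $s\ge1$ gives at most $2d^2/n$. □

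**Lemma 3.3.** *The sequences $\{x^k\}$, $\{c^k\}$ and $\{y^k\}$ are bounded.*

*Proof.* By convexity of the square,
$$\|f(x^k)-p\|^2\le\big(\delta\|x^k-p\|+\|f(p)-p\|\big)^2\le\delta a_k+\frac{\|f(p)-p\|^2}{1-\delta}.$$
So (3.4) implies (3.5) in every round, with $M=\|f(p)-p\|^2/(1-\delta)+4d^2$. By Lemma 3.2, $\{A_n\}$ and $\{x^k\}$ are bounded, and therefore so is $\{c^k\}$. Finally, (3.4) gives
$$\tfrac b4\|x^k-y^k\|^2\le a_k+\beta_k\|c^k-p\|^2+4\eta_k,\tag{3.6}$$
which bounds $\{y^k\}$. □

**Theorem 3.1.** *Under $(C_1)$–$(C_3)$ and (3.1), the sequences $\{x^k\}$, $\{w^k\}$ and $\{y^k\}$ of Algorithm 3.1 converge strongly to the solution $p$ characterized by (3.2).*

*Proof.* Let $k$ belong to stage $0$ of round $n$. Then
$$\begin{aligned}\|c^k-p\|^2-\|c^k-y^k\|^2&=2\langle f(x^k)-p,y^k-p\rangle-\|y^k-p\|^2\\&\le\|f(x^k)-f(p)\|^2+2\langle f(p)-p,y^k-p\rangle.\end{aligned}$$
Since $\delta^2\le\delta$, (3.4) gives $a_{k+1}\le(1-(1-\delta)\beta_k)a_k+\beta_kt_k$, where
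$$t_k=2\langle f(p)-p,y^k-p\rangle-\frac{b}{4\beta_k}\|x^k-y^k\|^2+\frac{4d^2}n.$$

We claim that $\limsup t_k\le0$ along the indices of the stages $0$. Otherwise $t_k\ge t>0$ along a subsequence, and by Lemma 3.3 we may assume that $y^k\rightharpoonup z$ along it. On this subsequence, $\beta_k\to0$ and $\eta_k\to0$. Moreover, $t_k>0$ forces $\|x^k-y^k\|^2=O(\beta_k)$. Hence $w^k-y^k$, $u^k-y^k$ and $x^{k+1}-y^k$ all tend to $0$, so $g^k\to0$ and $e_k\to0$. By (3.3) and Lemma 2.4, $z\in S(D,F)$. Then (3.2) gives
$$t\le2\langle f(p)-p,z-p\rangle\le0,$$
a contradiction.

Consequently, (3.5) holds in round $n$ with constants $M=M_n\to0$. Lemma 3.2 gives $A_n\to0$, and then $a_k\to0$.

In the stages $0$ we have $\beta_k\to0$, and in the other stages $c^k\to p$. Since also $\eta_k\to0$, (3.6) and Step 1 show that $y^k\to p$ and $w^k\to p$. □

We now estimate the residual at the end of a round.

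**Lemma 3.4.** *Let $C\subset D$ be a closed convex set that contains $p$ and on which $F$ is monotone. Suppose that all points $y^k$ of round $n$ lie in $C$, and that all points $x^k$ of this round satisfy $\|x^k-p\|\le5d/b$. Put $\xi=2^{-n}d/b$. Then the last iteration of round $n$ satisfies*
$$\|g^k\|\le47\xi,\qquad e_k\le904\,\xi^2/b.$$

*Proof.* In this proof, $\gamma_s=\beta_{n,s}=2^s\gamma_0$. For $1\le s\le n$, let $c_s$ be the starting point of stage $s$, and let $c_{n+1}$ be the final iterate of the round. Put
$$q_s=J_{\gamma_s}(c_s),\qquad h_s=\gamma_s(c_s-q_s),$$
where $J$ is defined by (2.2) on $C$.

First we estimate the error made in stage $s$. For $k$ in this stage, monotonicity and (2.2) give
$$\lambda\langle Fy^k,q_s-y^k\rangle\le\lambda\langle Fq_s,q_s-y^k\rangle\le\gamma_s\langle c_s-q_s,q_s-y^k\rangle.$$
Also,
$$\|c_s-q_s\|^2-\|c_s-y^k\|^2+2\langle c_s-q_s,q_s-y^k\rangle=-\|y^k-q_s\|^2\le0.$$
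Hence (3.4) with $v=q_s$ yields
$$\|x^{k+1}-q_s\|^2\le(1-\gamma_s)\|x^k-q_s\|^2-\tfrac b4\|x^k-y^k\|^2+4\eta_k.\tag{3.7}$$

Let $E_i$ be the squared distance from the iterate to $q_s$ after $i$ blocks, so that $E_0=\|h_s\|^2/\gamma_s^2$. Since $(1-\gamma_s)^{2/\gamma_s}\le1/4$, (3.7) gives
$$E_i\le\tfrac14E_{i-1}+4\cdot2^{-s-i}d^2/n.$$
By induction,
$$E_i\le4^{-i}\|h_s\|^2/\gamma_s^2+8\cdot2^{-s-i}d^2/n,\qquad0\le i\le s.\tag{3.8}$$

Next we bound $h_s$. We have $E_s=\|c_{s+1}-q_s\|^2$. For $s<n$, Lemma 2.5 and (3.8) give
$$\|h_{s+1}\|^2\le\|h_s\|^2+\gamma_{s+1}^2E_s\le(1+4^{1-s})\|h_s\|^2+32\gamma_0^2d^2/n.$$
Since $p\in S(C,F)$, Lemma 2.5 also gives $\|h_1\|\le\gamma_1\|c_1-p\|\le10\gamma_0d/b$. Using $\prod_{s\ge1}(1+4^{1-s})\le2\exp(1/3)<3$, we obtain
$$\|h_n\|^2\le3\big(100\gamma_0^2d^2/b^2+32\gamma_0^2d^2\big)\le400\gamma_0^2d^2/b^2.$$
As $\gamma_0=2^{-n}/B$ and $\gamma_n=1/B\le1/4$, it follows that $\|h_n\|/\gamma_n\le20\xi$ and $\|h_n\|\le5\xi$.

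Finally, consider the last block, where $s=i=n$. By (3.8), it starts at squared distance at most $416\xi^2$ from $q_n$. Within it, $\eta_k\le\gamma_n\xi^2\le\xi^2/4$. So (3.7) shows that all its iterates, including the final one, are at squared distance at most $420\xi^2$ from $q_n$. For the last iteration,
$$g^k=h_n+(1-\gamma_n)(x^k-q_n)-(x^{k+1}-q_n),$$
whence $\|g^k\|\le5\xi+21\xi+21\xi=47\xi$.

By (3.7), $\frac b4\|x^k-y^k\|^2\le421\xi^2$, so $\|x^k-y^k\|\le42\xi/\sqrt b$. By Step 1, $\|w^k-x^k\|\le\xi/2$. Since $\tau<1/2$,
$$e_k\le\tfrac12(42.5)^2\xi^2/b+\xi^2/4\le904\,\xi^2/b.\qquad\square$$

**Theorem 3.2.** *Assume $(C_1)$–$(C_3)$ and (3.1). Rounds $1,\dots,n$ of Algorithm 3.1 together use at most $12B\,2^n$ inexact projections and $24B\,2^n$ evaluations of $F$. Moreover:*

*(i) If $F$ is monotone on $D\cap U$ for some closed ball $U$ of positive radius centered at $p$, then, for all large $n$,*
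$$R_\lambda(\bar y^n)\le80\,b^{-3/2}\,d\,2^{-n}.\tag{3.9}$$

*(ii) If $F$ is monotone on $D$, $\operatorname{diam}D\le d$ and $x^0\in D$, then (3.9) holds for every $n\ge1$, and*
$$\max_{v\in D}\langle F\bar y^n,\bar y^n-v\rangle\le500\,b^{-3}\lambda^{-1}d^2\,2^{-n}.\tag{3.10}$$

*(iii) If $\operatorname{diam}D\le d$ and Step 2 uses Procedure 2.1, then rounds $1,\dots,n$ together use at most $40B^2n^24^n$ linear minimizations.*

*In particular, under the assumptions of (ii) and (iii), a point of $D$ with $R_\lambda\le\varepsilon\le d/2$ is found with*
$$O\Big(\frac d\varepsilon\Big)\ \text{evaluations of }F\qquad\text{and}\qquad O\Big(\frac{d^2}{\varepsilon^2}\log^2\frac d\varepsilon\Big)\ \text{linear minimizations},$$
*where the constants depend only on $b$. Under the assumptions of (i) and (iii), the same holds for all sufficiently small $\varepsilon$.*

*Proof.* Round $n$ has $2^{n+1}B\big(1+\sum_{s=1}^ns2^{-s}\big)\le6B\,2^n$ iterations. Summing over the rounds gives the first assertion.

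Whenever Lemma 3.4 applies, (3.3) and Lemma 2.3 give
$$R_\lambda(\bar y^n)\le47\xi+31\xi/\sqrt b,$$
which implies (3.9).

(i) By Theorem 3.1, Lemma 3.4 applies with $C=D\cap U$ for all large $n$.

(ii) Put $\ell=\lambda L$, so that $1-\ell\ge(1-\ell^2)/2\ge b/2$. Since $y^k\in D$ and $\|w^k-x^k\|\le d$,
$$\operatorname{dist}(x^{k+1},D)\le\ell\|y^k-w^k\|\le\ell\big(2d+\operatorname{dist}(x^k,D)\big).$$
By induction, $\operatorname{dist}(x^k,D)\le2\ell d/(1-\ell)\le4d/b$. Hence $\|x^k-p\|\le5d/b$, and Lemma 3.4 applies with $C=D$ in every round. By (3.3),
$$\lambda\langle F\bar y^n,\bar y^n-v\rangle\le47\xi d+904\,\xi^2/b,\quad\forall v\in D,$$
which implies (3.10).

(iii) All $\eta_k$ are at most $d^2$, so Lemma 2.2 applies. Stage $0$ of round $n$ uses at most
$$\frac2{\beta_{n,0}}\cdot\frac{5n}{\beta_{n,0}}=10B^2n4^n$$
linear minimizations. Block $i$ of stage $s$ uses at most
$$\frac2{\beta_{n,s}}\cdot\frac{5n\,2^{s+i}}{\beta_{n,s}}=10B^2n4^n\,2^{i-s}.$$
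Thus each stage $s\ge1$ uses at most $20B^2n4^n$, and round $n$ uses at most $30B^2n^24^n$. Summing over the rounds proves (iii).

For the last assertions, take the least $n$ for which the right-hand side of (3.9) is at most $\varepsilon$. □

## 4. A Lower Bound for Linear Minimizations

We consider deterministic methods that know $F$, a point of $D$ and a bound on $\operatorname{diam}D$. All further information on $D$ comes from *calls*. In a call, the method submits a vector and receives some minimizer over $D$ of the corresponding linear function. Other computations are free, and the output may be any point of the space.

**Example 4.1.** Fix integers $m\ge4$ and $K\ge1$, and put
$$\mu_j=1-\frac j{2K}\quad(0\le j\le K),\qquad r_j=\frac{(5K)^{-j}}{2\sqrt m}\quad(0\le j<K).$$
Then
$$\sum_jr_j\le\frac1{\sqrt m}\le\frac12,\qquad T_j:=\sum_{j<j'<K}r_{j'}\le\frac{r_j}{4K}.\tag{4.1}$$
Given signs $\sigma_0,\dots,\sigma_{K-1}\in\{-1,1\}$, define $z_0=l_0=0$ and
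$$z_{j+1}=z_j-\sigma_jr_j,\qquad l_{j+1}=l_j-\mu_{j+1}r_j.$$
For $t\in\mathbb R$, let
$$V_j(t)=l_j+\mu_j|t-z_j|\quad(j\le K),\qquad\varphi_j(t)=l_j+\mu_j\sigma_j(t-z_j)\quad(j<K).$$
The function $V_j$ depends only on $\sigma_0,\dots,\sigma_{j-1}$. By the triangle inequality,
$$\varphi_j\le V_j,\qquad V_{j+1}\le V_j\qquad(j<K).\tag{4.2}$$

Choose such a string of signs for each coordinate $i=1,\dots,m$, and mark the associated objects by a superscript $i$. The *pieces* are the following affine functions of $x\in\mathbb R^m$:
$$\varphi_j^i(x_i)\ \ (j<K),\qquad l_K\pm\mu_K(x_i-z_K^i),\qquad\pm x_i-1.$$
Let $\Phi$ be their maximum. Write each piece as $\langle a,x\rangle-\theta$, and let $Q$ be the convex hull of the resulting pairs $(a,\theta)$. By (4.1), every point of $Q$ satisfies $\|a\|_1\le1$ and $|\theta|\le1$.

In $\mathbb R^m\times\mathbb R^m\times\mathbb R$, set
$$D=\{x:\|x\|\le2\}\times Q,\qquad F(x,a,\theta)=(a,-x,1).\tag{4.3}$$
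The mapping $F$ is affine, monotone and $1$-Lipschitz, and it does not depend on the signs. The set $D$ is compact and convex, contains $(0,0,1)$, and has diameter at most $5$. In particular, $S(D,F)\neq\emptyset$. Put $x^*=(z_K^1,\dots,z_K^m)$. By (4.1), $\|x^*\|\le1$.

**Lemma 4.1.** *For all $x\in\mathbb R^m$,*
$$\Phi(x)-\Phi(x^*)\ge\frac{\|x-x^*\|}{2\sqrt m}.$$

*Proof.* In each coordinate, and for $j<K$,
$$\varphi_j(z_K)\le l_j-\mu_jr_j+T_j,\qquad l_K\ge l_j-\mu_{j+1}r_j-T_j.$$
So $\varphi_j(z_K)-l_K\le2T_j-r_j/(2K)\le0$ by (4.1). Also $|z_K|-1\le-1/2\le l_K$. Hence $\Phi(x^*)=l_K$. Since $\mu_K=1/2$,
$$\Phi(x)\ge l_K+\tfrac12\|x-x^*\|_\infty,$$
and the claim follows. □

**Lemma 4.2.** *Let $0<\lambda\le1$ and $\zeta=(x,a,\theta)$. If $R_\lambda(\zeta)\le\lambda/(64\sqrt m)$, then $\|x-x^*\|<1/(4\sqrt m)$.*

*Proof.* Put $\zeta'=(x',a',\theta')=P_D(\zeta-\lambda F\zeta)$ and
$$g=(g_x,g_a,g_\theta)=F\zeta'-F\zeta+(\zeta-\zeta')/\lambda.$$
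Then $\|g\|\le2R_\lambda(\zeta)/\lambda\le1/(32\sqrt m)$, and $\langle F\zeta'-g,v-\zeta'\rangle\ge0$ for all $v\in D$. Since $D$ is a product, this has two consequences. First,
$$\langle a'-g_x,\tilde x-x'\rangle\ge0\quad\text{whenever }\|\tilde x\|\le2.\tag{4.4}$$
Second, $(a',\theta')$ maximizes $(\tilde a,\tilde\theta)\mapsto\langle\tilde a,x''\rangle-\tilde\theta$ over $Q$, where
$$x''=\frac{x'+g_a}{1-g_\theta}.$$
Thus $a'$ is a subgradient of $\Ph$ at $x''$, and Lemma 4.1 gives
$$\frac{\|x''-x^*\|}{2\sqrt m}\le\langle a',x''-x^*\rangle.\tag{4.5}$$

We have $\|x''-x'\|=\|g_a+g_\theta x'\|/(1-g_\theta)\le6\|g\|$. By (4.4) with $\tilde x=x^*$, we also have $\langle a',x'-x^*\rangle\le3\|g\|$. As $\|a'\|\le1$, (4.5) yields
$$\|x''-x^*\|\le18\sqrt m\,\|g\|\le\tfrac{18}{32}.$$
Therefore $\|x'\|\le1+\frac{18}{32}+\frac3{32}<2$, and (4.4) forces $a'=g_x$. So $\|a'\|<1/(2\sqrt m)$, and (4.5) gives $x''=x^*$. Finally,
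$$\|x-x^*\|\le R_\lambda(\zeta)+6\|g\|\le\frac{13}{64\sqrt m}<\frac1{4\sqrt m}.\qquad\square$$

**Theorem 4.1.** *Let $0<\lambda\le1$, and let the integers $m\ge4$ and $K\ge1$ satisfy $(5K)^{K-1}\le\sqrt m$. For every deterministic method that makes at most $mK/2$ calls, there are a problem (4.3) and correct answers to the calls such that the output $\zeta$ satisfies*
$$R_\lambda(\zeta)>\frac\lambda{64\sqrt m}.$$
*Consequently, there is an absolute constant $c>0$ with the following property. For all small $\varepsilon$, a deterministic method that guarantees $R_\lambda\le\lambda\varepsilon$ for all monotone $1$-Lipschitz problems with $\operatorname{diam}D\le5$, in every dimension, needs in the worst case at least*
$$c\,\varepsilon^{-2}\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
*linear minimizations.*

*Proof.* We choose the signs while the method runs. At each moment, the first $j_i$ signs of coordinate $i$ have been fixed, and initially all $j_i=0$. Call a piece *known* if it is one of the following:

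- a function $\pm x_i-1$;
- a function $\varphi_j^i(x_i)$ with $j<j_i$;
- one of the two branches of $V_K^i(x_i)$, when $j_i=K$.

A call splits into a minimization over the ball, which does not involve the signs, and the maximization of a function $\langle a,\omega\rangle-t\theta$ over $Q$. We answer the latter as follows.

**Case 1:** $t\le0$. On $Q$, the function is at most $\|\omega\|_\infty-t$. One of the pieces $\pm x_i-1$ attains this value, and we return its pair $(a,\theta)$.

**Case 2:** $t>0$. We must return a piece that is largest at $\tilde x=\omega/t$. Let $W$ be the maximum of the known pieces at $\tilde x$ and of the numbers $V_{j_i}^i(\tilde x_i)$ with $j_i<K$. By (4.2), no piece exceeds $W$ at $\tilde x$, however the remaining signs are chosen.

If a known piece attains $W$, we return it. Otherwise $W=V_{j_i}^i(\tilde x_i)$ for some $i$ with $j_i<K$. We fix $\sigma_{j_i}^i$ so that $\sigma_{j_i}^i(\tilde x_i-z_{j_i}^i)\ge0$. Then $\varphi_{j_i}^i(\tilde x_i)=W$. We return this piece and increase $j_i$ by one.

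Every answer is correct for every completion of the signs, and each call fixes at most one sign. When the method outputs $\zeta=(x,a,\theta)$, at least $m/2$ coordinates therefore have $j_i<K$.

For each such coordinate, write $j=j_i$, choose $\sigma_j^i$ with $\sigma_j^i(x_i-z_j^i)\ge0$, and choose the later signs arbitrarily. Then $|x_i-z_{j+1}^i|\ge r_j$, and (4.1) gives
$$|x_i-z_K^i|\ge r_j-T_j\ge\tfrac34r_{K-1}.$$
Hence
$$\|x-x^*\|\ge\frac34\sqrt{\frac m2}\;r_{K-1}\ge\frac14(5K)^{1-K}\ge\frac1{4\sqrt m}.$$
Lemma 4.2 now proves the first assertion.

For the second, take $m=\lfloor(64\varepsilon)^{-2}\rfloor$ and $K=\lfloor\ln m/(2\ln\ln m)\rfloor$. For small $\varepsilon$ we have $K\geq1$ and $5K\le\ln m$, so $(5K)^{K-1}\le(\ln m)^K\le\sqrt m$. Since $1/(64\sqrt m)\ge\varepsilon$, more than $mK/2$ calls are required. □

## 5. Conclusion

Algorithm 3.1 has the strong convergence property of [24, Theorem 3.1] on the same class of problems. For monotone Lipschitz mappings on bounded sets, it also reaches residual $\varepsilon$ with $O(\varepsilon^{-1})$ evaluations of the mapping and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ linear minimizations. Theorem 4.1 shows that, for deterministic dimension-free bounds, the exponent $2$ is exact and an unbounded extra factor is necessary.

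The exact power of the logarithm remains open. The algorithm requires a Lipschitz constant, and we claim no rate for pseudomonotone mappings that are not monotone near the limit.
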